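# Channel Opacity: The Sample Complexity of Learning from Noisy Chains of Thought

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chain-of-thought (CoT) supervision can reduce sample complexity by a factor as large as the length $T$ of the reasoning trace. The guarantees that show this compare traces by exact match, and they become vacuous once nearly every recorded trace contains an error. This paper determines, up to one logarithm, what a trace is worth when it is observed through an arbitrary noisy channel $Q$. The answer is given by the *opacity* $\kappa(Q)$, the largest ratio of input entropy to one plus mutual information. Given correct final answers, every CoT class of Daniely–Shalev-Shwartz dimension $d$ can be learned to end-to-end error $\epsilon$ from $O(d\kappa\log(T/\epsilon)/\epsilon)$ examples, even if different hypotheses have nearly identical traces. For every channel, some class requires $\Omega(d\kappa/\epsilon)$ examples. For noise that acts independently on tokens we find the exact dependence on $T$, which is always one of $1$, $\log T$, $\log^2T$ and $T$. Erasures cost $\log T$ and substitutions cost $\log^2T$. When the answers are also noisy and the prompt distribution is known, we obtain a rate governed by a noisy version of the CoT information.

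## 1 Introduction

Training on worked solutions is a standard way to teach a language model to reason, and recent theory explains its statistical value. Suppose a class of reasoners has dimension $d$ and writes traces of length $T$. From complete traces it can be learned to error $\epsilon$ with $O(d/\epsilon)$ examples. From final answers alone, order $dT/\epsilon$ examples may be needed (Joshi et al., 2025; Pabbaraju, 2026; Li, 2026).

Recorded traces, however, are imperfect. Take the prompt "What is 17 × 24?" and the computation "17×20=340; 17×4=68; 340+68=408". The dataset might contain "17×20=840; 17×4=?; 340+63=408". The answer is right, but the trace is not one that the reasoner produced. If $T$ is large and each token has a small chance of being damaged, almost no trace in the dataset is intact.

Altabaa, Montasser and Lafferty (2025) model this by sending the trace through a noisy channel $Q$. They prove a lower bound in that model, and they suggest designing traces like codewords so that they remain distinguishable under noise. Li (2026) also lists noisy and partial traces as open directions. How much of the factor $T$ survives?

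We answer this for every channel, through a quantity $\kappa(Q)$ that we call its *opacity*. Let $m_Q(d,\epsilon)$ be the sample complexity of the hardest class of dimension $d$. Over a fixed vocabulary,

$$
c\,\frac{d\,\kappa(Q)}{\epsilon}\;\le\;m_Q(d,\epsilon)\;\le\;C\,\frac{d\,\kappa(Q)\log(T/\epsilon)}{\epsilon}. \tag{1}
$$

The channel may have memory, reorder steps, or paraphrase the whole trace. Neither side of (1) can be improved in its dependence on $T$.

The upper bound holds for every class, so traces need not be designed as codewords. Low dimension already forces enough redundancy across the traces of different prompts. The result also shows that capacity is the wrong measure of a channel for this purpose. Showing a *random* 1% of the tokens costs only a logarithmic factor. Hiding a *fixed* 1% can cost a factor of order $T$.

**Organization.** Section 2 gives the model and explains why fitting the observed traces fails. Section 3 defines opacity and proves the lemma behind all our upper bounds. Section 4 states those bounds, and Section 5 states the lower bound. Section 6 classifies all channels that act independently on tokens. Section 7 discusses extensions and earlier work. The remaining proofs are in the appendices.

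## 2 Preliminaries: A Model of Noisy Chain-of-Thought Supervision

Let $\mathcal X$ be a countable set of prompts, $\mathcal Y=\{0,1\}$ the set of answers, and $\mathcal Z$ a finite set of at least two traces. The main case is $\mathcal Z=\Sigma^T$ for a vocabulary $\Sigma$. We call $\Omega=\mathcal Y\times\mathcal Z$ the set of *labels* and put $b=\log|\Omega|\ge2$. Logarithms and entropies are in bits, and $\ln$ is the natural logarithm.

A *CoT class* is a set $\mathcal H\subseteq\Omega^{\mathcal X}$. Given a target $h_\star\in\mathcal H$ and a distribution $\mathcal D$ on prompts, the *end-to-end risk* of a predictor is the probability that its answer differs from that of $h_\star$.

A *channel* on a finite set assigns to each element a distribution on a finite set of outputs. For a channel $Q$ on $\mathcal Z$, a noisy CoT example is a triple $(x,y,o)$ with

$$
x\sim\mathcal D,\qquad (y,z)=h_\star(x),\qquad o\sim Q(\cdot\mid z).
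$$

Examples are independent. The learner knows $\mathcal H$ and $Q$, and it may be randomized and improper. We later allow noisy answers, larger answer sets and unknown channels.

**Dimension.** A finite nonempty subset of $\Omega^k$ is a *pseudo-cube* if each of its vectors has, for each coordinate, a neighbor in the set that differs in exactly that coordinate. The *DS dimension* of $\mathcal H$ is the largest $k$ such that its restriction to some $k$ prompts contains a pseudo-cube (Daniely and Shalev-Shwartz, 2014).

Upper bounds in terms of this dimension cover both existing frameworks. It is at most the VC dimension of the CoT loss class $\{(x,y,z)\mapsto\mathbf 1[h(x)\ne(y,z)]\}$, which Altabaa et al. (2025) use. For a class generated autoregressively, it is at most twice the DS dimension of the next-token class (Li, 2026).

**Definition 1 (Sample complexity under a channel).** Let $m_Q(\mathcal H,\epsilon)$ be the least $n$ for which some learner, given $n$ examples, has expected end-to-end risk at most $\epsilon$ for every $\mathcal D$ and $h_\star$. For $d\ge1$, let $m_Q(d,\epsilon)$ be its supremum over classes of DS dimension at most $d$.

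High-probability bounds follow in the usual way, by repeating the learner and validating on answers. Table 1 summarizes what our results give for specific channels.

| Channel on $\Sigma^T$ | Opacity | $m_Q(d,\epsilon)\big/(d/\epsilon)$ |
|---|---|---|
| Noiseless | $1$ | $\Theta(1)$ |
| Independent erasures | $\Theta(1)$ | $\Theta(\log T)$ |
| Independent substitutions | $\Theta(\log T)$ | $\Theta(\log^2T)$ |
| Random cyclic window of $w$ tokens shown | $\Theta(T/w)$ | $T/w$, up to $\log T$ |
| Fixed set of $w$ positions hidden | $\Theta(w)$ | $w$, up to $\log T$ |
| Independent deletions | $\Omega(\sqrt T)$ | $\Omega(\sqrt T)$ |
| No trace | $\Theta(T)$ | $\Theta(T)$ |

*Table 1. The price of noise for a fixed vocabulary, fixed noise rates and $1/T\le\epsilon\le1/16$. The first and last rows are the previously known cases.*

### 2.1 Interlude: The problem with fitting the observed traces

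Suppose tokens are binary and each is flipped with a fixed probability $p\in(0,1/2)$. An observed trace equals any given string with probability at most $(1-p)^T$. Every hypothesis therefore has exact-match risk exponentially close to one, and agnostic bounds based on differences of such risks are vacuous. We also cannot average repeated copies of a trace, since no prompt need appear twice.

The natural remedy is maximum likelihood. Among hypotheses that agree with the observed answers, it selects one closest to the observed traces in total Hamming distance. This rule can be exponentially worse than (1).

**Example 1 (Maximum likelihood overfits).** Let $T$ be large and even, and let $2\le n<\sqrt{pT}/2$. The prompts are $x_0,\dots,x_{2n}$. The target has all-zero traces and answers. There is one further hypothesis for each $w\in\{0,1\}^{T/2}$ and each $B\subseteq[2n]$ of size $n$:

- On every prompt, the second half of its trace is the indicator of $B$, padded with zeros.
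- The first half is $w$ on $x_0$ and zero elsewhere.
- Its answer on $x_i$ is $\mathbf 1[i\in B]$.

For any two prompts, the label of one determines the label of the other, so the DS dimension is one.

Give $x_0$ mass $1/n$ and spread the rest uniformly. With constant probability, a sample of size $n$ contains $x_0$ exactly once, with at least $pT/4$ flips in the first half of its trace. Let $w$ copy those flips and let $B$ index unseen prompts. This hypothesis is closer to the data than the target by at least $pT/4-n^2>0$. So maximum likelihood rejects the target, and every other hypothesis has risk at least $1/4$.

In this example a single trace carries enough free bits to outweigh the rest of the sample. A good learner must be able to give up on a few traces.

## 3 Key Idea: The Opacity of a Channel

For a distribution $P$ on the inputs of a channel $Q$, write $H(P)$ for its entropy and $I(P,Q)$ for the mutual information between input and output.

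**Definition 2 (Opacity).**

$$
\kappa(Q)=\max\left\{1,\ \max_P\frac{H(P)}{1+I(P,Q)}\right\}.
$$

Whatever uncertainty one has about a trace, a noisy view removes a $1/\kappa$ fraction of it, up to one bit. The extra bit reflects the fact that a correct answer can itself supply one bit. Capacity evaluates a channel at its most favorable input distribution, because a sender chooses the code. Opacity evaluates it at the least favorable one, because a learner has no control over which traces remain plausible.

### 3.1 Properties of opacity

**Lemma 1.** Let $Q$ be a channel on $\mathcal Z$.

1. $1\le\kappa(Q)\le\log|\mathcal Z|$, and post-processing the output cannot decrease $\kappa$.
2. If $H(P)\le\alpha I(P,Q)+\beta$ for all $P$, where $\alpha>0$, then $H(P)\le\alpha I(P,Q^{\otimes r})+r\beta$ for every distribution $P$ on $r$-tuples.
3. The channel $Q^+$ on $\Omega$ that sends $(y,z)$ to $(y,o)$, with $o\sim Q(\cdot\mid z)$, has $\kappa(Q^+)\le\kappa(Q)$.

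The class enters our arguments only through the next lemma. Part (a) is the spanning lemma of Hanneke, Meng, Moran and Shaeiri (2026), and part (b) is a short consequence. Appendix A proves both lemmas.

**Lemma 2.** Let $V\subseteq\Omega^N$ have DS dimension at most $d$.

(a) The indicators $\mathbf 1[v_A=a]$ with $|A|\le d$ span all real functions on $V$.

(b) Each $v\in V$ can be assigned a *witness set* $A(v)\subseteq[N]$ of size at most $d$ so that the pair $(A(v),v_{A(v)})$ determines $v$.

### 3.2 Removing uncertainty by peeling

By Lemma 2, all the uncertainty about $N$ labels is carried by $d$ of them. One noisy view of those $d$ labels therefore removes about a $1/\kappa$ fraction of the *joint* uncertainty. We cannot view them again, so we discard them. The remaining labels have a witness set of their own, with fresh noise. After $O(\kappa\log b)$ rounds little uncertainty is left.

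The learner does not know the witness sets, but they are cheap to describe. This gives the following lemma.

**Lemma 3 (Peeling).** Let $Q$ be a channel on $\Omega$ with opacity at most $\kappa$. Let $V\subseteq\Omega^N$ have DS dimension at most $d$, where $1\le d\le N$. Put

$$
k=d\lceil4\kappa\ln b\rceil\le4d\kappa\log b,\qquad\lambda=\log(eN/d).
$$

Let $v$ be any random element of $V$, and let $o_i\sim Q(\cdot\mid v_i)$ be independent given $v$. There are a set $E=E(v)$ of at most $k$ indices and a rate $s\in[1/4,1/2]$ such that $G=(E,v_{[N]\setminus E})$ satisfies

$$
\mathbb E_S\sum_{i\notin S}I(G;o_i\mid o_S)\le8k\lambda. \tag{2}
$$

Here $S$ contains each index independently with probability $s$.

*Proof.* For each $R\subseteq[N]$, fix an assignment of witness sets for the restriction $V|_R$. Let $r=k/d$ and $R_0=[N]$. For $0\le t<r$, let $A_{t+1}\subseteq R_t$ be the witness set of $v_{R_t}$, and put $R_{t+1}=R_t\setminus A_{t+1}$. Set $E=A_1\cup\dots\cup A_r$. These sets are functions of $v$ alone.

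Let $\bar o_i$ equal $o_i$ with probability $1/4$ and a blank symbol otherwise, independently. The thinned channel $\bar Q$ has $I(P,\bar Q)=I(P,Q)/4$, so

$$
H(P)\le4\kappa I(P,\bar Q)+\kappa\quad\text{for all }P. \tag{3}
$$

Let $F_t=(A_1,\bar o_{A_1},\dots,A_t,\bar o_{A_t})$, and define

$$
h_t=H(v_{R_t}\mid F_t),\qquad h_t'=H(v_{R_t}\mid F_t,A_{t+1}).
$$

Given $(F_t,A_{t+1})$, the vectors $v_{R_t}$ and $v_{A_{t+1}}$ determine each other. Hence $h_t'\le\min\{h_t,db\}$.

The set $A_{t+1}$ is determined by $v$ and is disjoint from the earlier sets. So, conditionally on $(F_t,A_{t+1})$, the vector $\bar o_{A_{t+1}}$ is the output of at most $d$ independent uses of $\bar Q$ on $v_{A_{t+1}}$. By (3) and Lemma 1(2),

$$
h_{t+1}\le H(v_{A_{t+1}}\mid F_{t+1})\le h_t'-\frac{h_t'-\kappa d}{4\kappa}.
$$

Equivalently, $h_{t+1}-\kappa d\le(1-\frac1{4\kappa})(h_t'-\kappa d)$. Starting from $h_0'\le db$, we obtain

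$$
h_r\le\kappa d+db\,e^{-r/(4\kappa)}\le2\kappa d\le k.
$$

Each $A_t$ takes at most $(eN/d)^d$ values. Since $F_r$ is a function of the sets $A_t$ and of $\bar o$,

$$
H(G\mid\bar o)\le H(A_1,\dots,A_r)+h_r\le2k\lambda. \tag{4}
$$

Finally, let $f(s)=\mathbb E_SH(G\mid o_S)$, with $S$ drawn at rate $s$. This polynomial is nonnegative on $[0,1]$, and $f(1/4)\le2k\lambda$ by (4). Differentiating in each inclusion probability gives

$$
-f'(s)=\sum_{i=1}^N\mathbb E_S\,I(G;o_i\mid o_{S\setminus\{i\}}).
$$

By the mean value theorem this is at most $8k\lambda$ for some $s\in[1/4,1/2]$. Dropping the terms with $i\in S$ gives (2). ∎

## 4 Guarantees for Noisy CoT Supervision: Upper Bounds

### 4.1 Correct answers and arbitrary noise on the trace

**Result 1 (Learning through any channel).** Let $Q$ be any channel on $\mathcal Z$, and let $\mathcal H$ have DS dimension at most $d$. For every $N\ge d$, some learner using $N-1$ examples has expected end-to-end risk at most

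$$
\frac{640\,d\,\kappa(Q)\log(ebN/d)}{N}
$$

for all $\mathcal D$ and $h_\star$. Consequently, for a universal constant $C$ and all $\epsilon\in(0,1)$,

$$
m_Q(d,\epsilon)\le C\,\frac{d\,\kappa(Q)\log(b/\epsilon)}{\epsilon}.
$$

The proof is in Appendix C. It applies opacity a second time, to turn (2) into short lists that contain all but $O(k)$ of the unobserved labels. The answers then resolve what the lists leave open. The learner never has to recover a trace exactly, which may be impossible.

### 4.2 Noisy answers and the CoT information

Now let $\mathcal Y$ be any finite set of at least two answers, and let $Q$ be a channel on the whole label. The learner sees only $x$ and $o\sim Q(\cdot\mid h_\star(x))$. This is the observation model in the Fano lower bound of Altabaa et al. (2025). Define

$$
\mathcal I_Q(\epsilon)=\inf_h\ -\ln\ \mathbb E_{x\sim\mathcal D}\sum_o\sqrt{Q(o\mid h(x))\,Q(o\mid h_\star(x))},
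$$

where the infimum is over $h\in\mathcal H$ with end-to-end risk greater than $\epsilon$. For the noiseless channel the expectation is $\Pr[h(x)=h_\star(x)]$, and we recover their CoT information $\mathcal I(\epsilon)$.

**Result 2 (CoT information under noise).** Let $\mathcal H$ have DS dimension at most $d$, and put $\iota=1+1/\mathcal I_Q(\epsilon)$. There is a learner that, given $\mathcal D$ and

$$
n\ge C\,d\,\kappa(Q)\,\iota\,\log b\,\log(b\iota)
$$

examples, returns with probability at least $7/8$ a member of $\mathcal H$ with end-to-end risk at most $\epsilon$. The constant $C$ is universal.

For instance, let every token, including the answer, pass independently through a fixed channel under which distinct tokens have distinct output laws. Then $\kappa=O(\log T)$ by Appendix E. For distinct labels, the sum in the definition of $\mathcal I_Q$ is at most $1-\gamma$ for a constant $\gamma>0$. Hence $1-e^{-\mathcal I_Q(\epsilon)}\ge\gamma(1-e^{-\mathcal I(\epsilon)})$. The noiseless rate $d(1+1/\mathcal I(\epsilon))$ thus survives up to logarithmic factors, even when almost no trace is intact.

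## 5 Information-Theoretic Lower Bounds for Noisy CoT Supervision

Opacity is necessary for every individual channel.

**Result 3 (Lower bound via opacity).** There is a universal $c>0$ such that, for every channel $Q$ on $\mathcal Z$, every $d\ge1$ and every $\epsilon\le1/16$,

$$
m_Q(d,\epsilon)\ge c\,\frac{d\,\kappa(Q)}{\epsilon}.
$$

This holds even for learners that know $\mathcal D$. The hard class has a CoT loss class of VC dimension at most $d$. If $\mathcal Z=\Sigma^T$, it is generated autoregressively by a next-token class of DS dimension at most $d$.

The proof is in Appendix D. The class hides $d$ traces drawn from a least favorable input distribution, and its prompts ask for parities of those traces. Results 1 and 3 together give (1).

## 6 Independent Token Noise: A Complete Classification

Let $W$ be a channel on $\Sigma$, and let $Q=W^{\otimes T}$ apply it independently to each token. Write $W_a$ for the output law of token $a$ and $S_a$ for its support. Exactly one of the following cases holds.

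| Case | Condition | $\varphi_W(T)$ |
|---|---|---|
| (i) | The supports are pairwise disjoint. | $1$ |
| (ii) | Two supports meet, but none is contained in another. | $\log T$ |
| (iii) | $S_{a'}\subseteq S_a$ for some $a'\ne a$, but the laws $W_a$ are distinct. | $\log^2T$ |
| (iv) | $W_a=W_{a'}$ for some $a'\ne a$. | $T$ |

**Result 4 (The four prices of token noise).** For all $d\ge1$, $T\ge16$ and $1/T\le\epsilon\le1/16$,

$$
m_{W^{\otimes T}}(d,\epsilon)=\Theta\!\left(\frac{d\,\varphi_W(T)}{\epsilon}\right),
$$

with constants depending only on $W$. The lower bounds hold for every $\epsilon\le1/16$.

Erasures fall under (ii) and substitutions under (iii). Case (iii) is the unexpected one. There, $O(\log T)$ noisy copies of a trace suffice to decode it, yet learning costs $\log^2T$ per dimension.

The hard class, constructed in Appendix E, has order $\log T$ kinds of prompts. The trace for each kind encodes a hash of the trace for the next, so the whole chain has dimension one. The hashing nevertheless prevents the learner from pooling evidence across kinds. It needs order $\log T$ examples of a single kind before it learns anything useful.

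## 7 Discussion and Related Work

### 7.1 Further explorations

***Partial traces and skipped tokens.*** Appendix B gives an exact formula for the opacity of any rule that reveals a random set of positions, with arbitrary correlations. It also shows that unmarked deletions have polynomial opacity, whereas marked erasures have constant opacity.

***Unknown channels.*** Appendix C.4 shows that the learner need only know a finite family $\mathcal Q$ containing the channel. This costs a further logarithmic factor and an additive $O(\log|\mathcal Q|/\epsilon)$. The same argument covers nonbinary answers.

### 7.2 Related work

The closest work is Altabaa et al. (2025), which supplies the model, the CoT information and the noisy-channel viewpoint. Their lower bound under noise depends on the largest KL divergence between two output laws. That quantity is infinite for both of the 1% channels in the introduction, so it does not separate them.

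Joshi et al. (2025) introduced the time-invariant autoregressive framework. With exactly observed traces, Hanneke, Mehalel and Moran (2026) removed the dependence on $T$. Li (2026) obtained the optimal rate, building on Pabbaraju (2026), and Altabaa, Lafferty and Montasser (2026) attained it by bagging for binary tokens. Doron-Arad, Mehalel and Mossel (2026) study randomness inside the generator, where the realized trace is still observed exactly.

Learning from corrupted labels has a long history (Angluin and Laird, 1988; van Rooyen and Williamson, 2018; Wang, Ning and Roth, 2020). Upper bounds there typically invert the noise or assume that pairs of labels are separated. Our difficulty is that there are exponentially many labels. A bound linear in the logarithm of their number is no better than discarding the traces.

Several tools are borrowed. The tradeoff between input entropy and transmitted information goes back to Witsenhausen and Wyner (1975). Without its extra bit, the inequality $H\le\kappa I$ says that $Q$ is *more capable* than an erasure channel (Körner and Marton, 1977), and Lemma 1(2) is the usual tensorization of that order. The derivative identity in Lemma 3 is the one behind the area theorem of coding theory (Ashikhmin, Kramer and ten Brink, 2004).

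Reducing to lists before one-inclusion prediction follows Brukhim et al. (2022). Passing from mutual information to Hellinger risk follows Yang and Barron (1999). Each link of our hash chain is a wiretap code (Wyner, 1975), analyzed by leftover hashing (Impagliazzo, Levin and Luby, 1989). To our knowledge, the peeling argument, the characterization (1) and the classification in Result 4 are new.

### 7.3 Conclusion and future work

Up to one logarithm, the worst-case cost of learning from noisy reasoning factors into the dimension of the class and the opacity of the channel.

Several questions remain. Our learners come from the minimax theorem and are not computationally efficient. We do not know whether the $\log(1/\epsilon)$ term in Result 1 is necessary, or what the exact opacity of the deletion channel is. The $\log^2T$ lower bound measures the dimension of whole traces, and we do not claim it for next-token classes of dimension $O(d)$. Finally, a refinement of opacity might determine the sample complexity up to constants for all channels with memory.

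## A Proofs of the Basic Properties (Section 3.1)

*Proof of Lemma 1.* Part 1 follows from $H(P)\le\log|\mathcal Z|$ and data processing.

For part 2, let $(z_1,\dots,z_r)\sim P$ have outputs $(o_1,\dots,o_r)$. Apply the hypothesis to the law of $z_t$ given $z_{<t}$. By the chain rule,

$$
\alpha I(z;o)\ge\alpha\sum_tI(z_t;o_t\mid z_{<t})\ge\sum_t\big(H(z_t\mid z_{<t})-\beta\big)=H(z)-r\beta.
$$

For part 3, write $\kappa=\kappa(Q)\ge1$. The information carried by $Q^+$ is $H(y)+I(z;o\mid y)$, and

$$
H(y,z)\le H(y)+\kappa\big(1+I(z;o\mid y)\big)\le\kappa\big(1+H(y)+I(z;o\mid y)\big).\qquad∎
$$

*Proof of Lemma 2.* (a) Let $|B|=d+1$. Suppose a function on $V|_B$ is orthogonal to all indicators on $d$ coordinates. It then sums to zero on each axis-parallel line. Its support, if nonempty, would be a pseudo-cube, so the function vanishes. Thus every function of $d+1$ coordinates is, on $V$, a combination of indicators on $d$ of them.

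An indicator on $r>d$ coordinates is the product of an indicator on $d+1$ of them and an indicator on the rest. It is therefore a combination of indicators on $r-1$ coordinates. Descending from $r=N$ proves (a).

(b) Choose a basis among these indicators. Its square matrix of values on $V$ is nonsingular, so some term in the expansion of its determinant is nonzero. That term matches each $v$ to a distinct pair $(A,a)$ with $v_A=a$. ∎

## B Examples of Channels and Their Opacity

**Example 2 (Partial traces).** Let $R\subseteq[T]$ be any random set independent of the trace, and let the channel output $(R,z_R)$. With $\pi_t=\Pr[t\in R]$ and $l=\log|\Sigma|$,

$$
\kappa=\max\left\{1,\ \max_{B\subseteq[T]}\frac{l\,|B|}{1+l\sum_{t\in B}\pi_t}\right\}.
$$

To see this, put $h_t=H(z_t\mid z_{<t})\in[0,l]$. The entropy is $\sum_th_t$. The information is $\mathbb E_RH(z_R)\ge\sum_t\pi_th_t$, by the chain rule. The ratio $\sum_th_t/(1+\sum_t\pi_th_t)$ is maximized at a vertex of $[0,l]^T$. Each vertex is attained, with equality, by a trace that is uniform on some $B$ and constant elsewhere.

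In particular, $\kappa\le1/\min_t\pi_t$, while hiding $w\ge1$ fixed positions gives $\kappa=wl$.

**Example 3 (Deletions).** Delete each binary token independently with probability $p\in(0,1)$, without marking its position. Choose the largest $L$ with $L(2L+1)\le T$. Concatenate $L$ independent blocks, each uniform on $\{0^{L+1}1^L,\,0^L1^{L+1}\}$, and add fixed padding. The entropy is $L$.

Revealing the number of survivors in every run can only increase the information. Compared with the reference block $0^{L+1}1^{L+1}$, either block changes one of these counts from $\mathrm{Bin}(L+1,1-p)$ to $\mathrm{Bin}(L,1-p)$. The likelihood ratio at $j$ survivors is $(L+1-j)/(p(L+1))$. By Jensen's inequality, the KL divergence is at most

$$
\log\frac{pL+1}{p(L+1)}\le\frac2{pL}.
$$

Mutual information is at most the average divergence to any reference law, so it is at most $2/p$. Hence $\kappa\ge L/(1+2/p)=\Omega(\sqrt T)$.

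## C Proofs for Section 4: Upper Bounds

### C.1 Reduction to a Bayesian leave-one-out problem

Fix $N$ prompts and let $V\subseteq\Omega^N$ be the restriction of $\mathcal H$ to them. Its DS dimension is at most $d$ even if prompts repeat, since a pseudo-cube cannot have two identical coordinates.

Consider the following game. An adversary picks $v\in V$, a uniformly random index $i$ is hidden, and the learner predicts at $i$ from the observations at the other indices. Suppose that for every prior on $V$ some rule has expected loss at most $\eta$. By the minimax theorem, one randomized rule has expected loss at most $\eta$ for every $v$. The theorem applies to both losses used below. For the zero-one loss the game is finite, and the squared Hellinger loss is continuous and convex on a compact convex set of rules.

Given $N-1$ examples and a test prompt, insert the test prompt at a uniformly random position and apply this rule. The resulting sequence of prompts is independent of that position, so the expected risk is at most $\eta$.

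It therefore suffices to treat a fixed prior. Take $s,E,G$ from Lemma 3. For hidden index $i$, our rules draw $S$ at rate $s$ conditionally on $i\notin S$. Since $\Pr[i\notin S]\ge1/2$, their expected loss is at most

$$
\frac2N\,\mathbb E\sum_{i\notin S}\mathrm{loss}_i. \tag{5}
$$

### C.2 Proof of Result 1

**Lemma 4 (Short lists).** In the setting of Lemma 3, let $\ell=2^{3\kappa\lambda}$ and

$$
L_i=\{w\in\Omega:\Pr[v_i=w\mid o_S]\ge1/\ell\}.
$$

Then $|L_i|\le\ell$, and the expected number of $i\notin S$ with $v_i\notin L_i$ is at most $10k$.

*Proof.* The size bound is immediate. Fix $S$ and $i\notin S$, and condition throughout on a value of $o_S$. Let $B$ be the event that $i\notin E$ and $v_i\notin L_i$. Let $q$ be its probability, and let $P$ be the law of $v_i$ given $B$.

The variable $G$ determines whether $B$ occurs, and on $B$ it determines $v_i$. Hence

$$
I(G;o_i)\ge q\,I(P,Q).
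$$

Every atom of $P$ is at most $1/(\ell q)$. If $q\ge d/N$, then $H(P)\ge\log(\ell q)\ge2\kappa\lambda$. Opacity then gives $I(P,Q)\ge2\lambda-1\ge\lambda$. So in all cases

$$
q\le d/N+I(G;o_i)/\lambda.
$$

Sum over $i\notin S$, average, and apply (2). The result is at most $d+8k$. The indices in $E$ add at most $k$. ∎

The number of labels missed by the lists is random. We therefore need a version of the one-inclusion bound of Haussler, Littlestone and Warmuth (1994) for nested classes. Its proof adapts the edge count of Pabbaraju (2026).

**Lemma 5.** Let $Y_0\subseteq Y_1\subseteq\cdots\subseteq\{0,1\}^n$. For $y$ in their union, let $D(y)$ be the VC dimension of the first set containing $y$. If $y$ has any law $\pi$ on the union, then Bayes prediction of each coordinate from the others makes at most $\mathbb E D(y)$ errors in expectation.

*Proof.* For a subset $U$ of the union, let $e_i(U)$ count the hypercube edges within $U$ in direction $i$. List its elements as $y^1,y^2,\dots$ in order of the first set containing them.

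For binary classes the DS and VC dimensions agree. By Lemma 2(a), indicators on at most $D(y^t)$ coordinates span all functions on $\{y^1,\dots,y^t\}$. They thus span a space of dimension at least $t$ on $U$. So we can successively choose $|U|$ indicators, linearly independent on $U$, of which the $t$-th uses at most $D(y^t)$ coordinates.

Indicators that do not use coordinate $i$ are constant on edges in direction $i$. Such functions form a space of dimension $|U|-e_i(U)$. At least $e_i(U)$ of the chosen indicators therefore use $i$, and

$$
\sum_ie_i(U)\le\sum_{y\in U}D(y).
$$

The expected number of Bayes errors is

$$
\sum_{\text{edges }\{y,y'\}}\min\{\pi(y),\pi(y')\}=\int_0^1\sum_ie_i(\{\pi>\tau\})\,d\tau\le\sum_y\pi(y)D(y).\qquad∎
$$

*Proof of Result 1.* Apply Lemmas 3 and 4 to $Q^+$, with $\kappa=\kappa(Q)$. Condition on $S$ and $o_S$. For $v'\in V$, call $i\notin S$ a *miss* if $v'_i\notin L_i$. Let $Y_u$ be the set of answer vectors on $[N]\setminus S$ arising from members of $V$ with at most $u$ misses.

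Suppose $Y_u$ shatters $w$ indices. An answer pattern on them is specified by the set of misses, the answers at the misses, and the labels at the other indices. Those labels lie in the lists, and by Lemma 2(b) they are specified by a witness set and its labels. For $a\ge1$ we have

$$
\sum_{j\le t}\binom wja^j\le(8a)^t\sum_j\binom wj8^{-j}=(8a)^t(9/8)^w. \tag{6}
$$

Therefore

$$
2^w\le\Big(\sum_{j\le u}\binom wj2^j\Big)\Big(\sum_{j\le d}\binom wj\ell^j\Big)\le16^u(8\ell)^d\,2^{w/2}.
$$

This gives $\mathrm{VC}(Y_u)\le8u+12d\kappa\lambda$.

For $i\notin S$, use the Bayes prediction of the answer at $i$ given $o_S$ and the other answers outside $S$. By Lemmas 4 and 5, the expected total number of errors is at most $80k+12d\kappa\lambda$. By (5), the risk is at most

$$
\frac{160k+24d\kappa\lambda}{N}\le\frac{640\,d\kappa(\log b+\lambda)}{N}.
$$

Since $\kappa\le b$, this is at most $\epsilon$ when $N$ is a sufficiently large constant multiple of $d\kappa\log(b/\epsilon)/\epsilon$. ∎

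### C.3 Proof of Result 2

Write $\mathrm{hel}^2(p,p')=1-\sum_o\sqrt{p(o)p'(o)}$. This is at most $\min\{1,\mathrm{KL}(p\|p')\}$. For $i\notin S$, predict the conditional law $p_i$ of $o_i$ given $o_S$.

When $i\notin E$, the law of $o_i$ given $(G,o_S)$ is $Q(\cdot\mid v_i)$. Hence

$$
I(G;o_i\mid o_S)\ge\mathbb E\big[\mathbf 1[i\notin E]\,\mathrm{KL}(Q(\cdot\mid v_i)\,\|\,p_i)\big].
$$

By (2), the expected total squared Hellinger loss outside $S$ is at most $k+8k\lambda\le9k\lambda$.

For conditional laws, put $\rho^2(p,p')=\mathbb E_{x\sim\mathcal D}\,\mathrm{hel}^2(p(\cdot\mid x),p'(\cdot\mid x))$. Then $\rho$ is a pseudometric. Let $Q_h(\cdot\mid x)=Q(\cdot\mid h(x))$. Section C.1, with $N=n+1$, gives an estimator $\hat p$ satisfying

$$
\mathbb E\,\rho^2(\hat p,Q_{h_\star})\le18k\lambda/N. \tag{7}
$$

Using $\mathcal D$, output any $\hat h\in\mathcal H$ with $\rho^2(\hat p,Q_{\hat h})\le144k\lambda/N$, or an arbitrary hypothesis if there is none. By Markov's inequality, $h_\star$ qualifies with probability at least $7/8$. On that event, $\rho^2(Q_{\hat h},Q_{h_\star})\le576k\lambda/N$.

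Every hypothesis with end-to-end risk above $\epsilon$ has

$$
\rho^2(Q_h,Q_{h_\star})\ge1-e^{-\mathcal I_Q(\epsilon)}\ge1/\iota.
$$

The stated sample size makes $576k\lambda/N<1/\iota$, which excludes all such hypotheses. ∎

### C.4 Unknown channels and nonbinary answers

**Result 5.** Let $\mathcal Y$ be any finite set of at least two answers, observed correctly, and let $\mathcal H$ have DS dimension at most $d$. Suppose the trace channel is an unknown member of a known finite family $\mathcal Q$ of channels with opacity at most $\kappa$. For $N\ge d$, some learner using $N-1$ examples has expected end-to-end risk

$$
O\!\left(\frac{d\kappa\log b\,\log(eN/d)+\log|\mathcal Q|}{N}\right)
$$

for all $\mathcal D$, $h_\star$ and $Q\in\mathcal Q$.

*Proof.* In Section C.1, let the adversary choose the pair $(v,Q)$, with observations drawn from $Q^+$. The set $E(v)$ does not depend on $Q$, and (4) holds conditionally on $Q$. So $G'=(G,Q)$ satisfies $H(G'\mid\bar o)\le2k\lambda+\log|\mathcal Q|$.

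The last step of Lemma 3 now gives (2) for $G'$, with right side $8k\lambda+4\log|\mathcal Q|$. The proof of (7), which does not use $\mathcal D$, gives Hellinger risk at most $(18k\lambda+8\log|\mathcal Q|)/N$.

Predict the most probable answer under $\hat p(\cdot\mid x)$. If it is wrong, the true answer has probability at most $1/2$ under $\hat p$. By Cauchy–Schwarz, the squared Hellinger loss at $x$ is then at least $1-2^{-1/2}>1/4$. ∎

## D Proofs for Section 5: Lower Bounds

Call random traces $z_1,\dots,z_J$ a *$(J,M)$-hidden chain* for $Q$ if two conditions hold:

- Each $z_{j-1}$ is a function of $z_j$.
- No estimator recovers $z_1$ with probability above $1/2$ from $M$ independent channel outputs for each $z_j$, together with any $JM$-bit function of the chain.

**Lemma 6.** If $Q$ has a $(J,M)$-hidden chain with $J\le4^M$, then for $\epsilon\le1/16$,

$$
m_Q(d,\epsilon)>\frac{dJ(M+1)}{64e\,\epsilon}.
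$$

*Proof.* Identify traces with distinct vectors in a vector space over $\mathbb F_2$. The prompts are $x_0$ and all triples $(c,j,\xi)$, where $c\in[d]$ is a *block*, $j\in[J]$, and $\xi$ is a vector. A hypothesis chooses a realization $(z_1^c,\dots,z_J^c)$ of the chain for each block. It gives $x_0$ a fixed label, and

$$
h(c,j,\xi)=\big(\langle\xi,z_1^c\rangle,\ z_j^c\big).
$$

Among any $d+1$ prompts, either one is $x_0$ or two share a block. In the latter case the label of one determines the label of the other. So the DS dimension and the VC dimension of the CoT loss class are both at most $d$.

Draw the $d$ chains independently. As in Ehrenfeucht et al. (1989), give $x_0$ mass $1-16\epsilon$ and spread the rest uniformly. Let $n\le dJ(M+1)/(64e\epsilon)$.

The number of examples with a given pair $(c,j)$ is binomial with mean $\mu\le(M+1)/(4e)$. It exceeds $M$ with probability at most $\mu^{M+1}/(M+1)!\le4^{-(M+1)}$. So a given block $c$ has at most $M$ examples for every $j$ with probability at least $3/4$.

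Condition on training prompts with this property. The data from block $c$ consist of at most $M$ outputs for each $z_j^c$ and at most $JM$ answer bits. The other blocks are independent of it. A fresh draw $z'$ from the posterior of $z_1^c$ is an estimator, so $z'\ne z_1^c$ with probability at least $1/2$.

On a fresh prompt from block $c$, the answers given by $z'$ and $z_1^c$ then differ with probability at least $1/4$. The learner is equally likely to disagree with each, so it errs with probability at least $1/8$. Its expected risk is at least $16\epsilon\cdot\frac34\cdot\frac18>\epsilon$. ∎

*Proof of Result 3.* We find a $(1,M)$-hidden chain with $M+1\ge\kappa/16$. If $\kappa<16$, take $M=0$ and a uniform choice between two traces.

Otherwise, let $P$ attain the opacity, so that $H(P)=\kappa(1+I(P,Q))\ge16$. For $z\sim P$, the nonnegative integer $K=\lfloor\log(1/P(z))\rfloor$ has mean at most $H(P)$. Comparison with the geometric law gives

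$$
H(K)\le\log\big(e(1+H(P))\big)\le H(P)/2.
$$

Conditioning on $K$ thus retains at least half the entropy on average. By concavity, it does not increase the average mutual information. So one of the conditional laws $P'$ satisfies

$$
H(P')\ge\tfrac\kappa2\big(1+I(P',Q)\big).
$$

The atoms of $P'$ are within a factor of two of each other. The largest is therefore $p_{\max}\le2^{1-H(P')}\le2^{-H(P')/2}$.

Take $z_1\sim P'$ and $M+1=\lfloor\kappa/8\rfloor$. The $M$ outputs and $M$ extra bits carry at most $M(1+I(P',Q))$ bits about $z_1$. By Fano's inequality, the probability of recovery is at most

$$
\frac{M(1+I(P',Q))+1}{\log(1/p_{\max})}\le\frac{2(M+1)(1+I(P',Q))}{H(P')}\le\frac12.
$$

Lemma 6 now gives the bound.

It remains to generate this class autoregressively when $\mathcal Z=\Sigma^T$. Consider a prompt $(c,1,\xi)$ and a prefix $w$. If $|w|<T$, the generator outputs the next token of $z_1^c$ when $w$ is a prefix of $z_1^c$, and a default token otherwise. If $|w|=T$, it outputs the answer $\langle\xi,w\rangle$. Its behavior on $x_0$ is fixed.

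Among any $d+1$ prompt–prefix pairs whose outputs depend on the hypothesis, two share a block. Call their prefixes $w,w'$, with $|w|\le|w'|<T$. A non-default output at $w'$ determines the output at $w$. A pseudo-cube would contain a vector with such an output, and that vector could have no neighbor in direction $w$. So the next-token class has DS dimension at most $d$. ∎

## E Proof of Result 4

In this appendix constants depend on $W$.

### E.1 Upper bounds

In case (i) the trace is recovered exactly. Classes of DS dimension $d$ are learnable from exact labels to expected error $\epsilon$ with $O(d/\epsilon)$ examples (Pabbaraju, 2026).

In case (iv), ignore the traces. If the answers shatter $w$ prompts, Lemma 2(b) and (6) give $2^w\le(8|\Omega|)^d(9/8)^w$. So the answer class has VC dimension $O(dT)$. Lemma 5 and Section C.1 give $O(dT/\epsilon)$.

For the other cases, let $p$ be a law on $\Sigma$, let $a$ be its likeliest token, and put $\eta=1-p(a)\le1-1/|\Sigma|$. We may assume $\eta>0$. Then

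$$
H(p)\le\eta\log(e|\Sigma|/\eta). \tag{8}
$$

*Case (ii).* No other support lies inside $S_a$, so the output falls outside $S_a$ with probability at least $c\eta$. On such an output, the posterior is supported on a set of prior mass $\eta$. Its divergence from the prior is then at least $\log(1/\eta)$. Hence $I(p,W)\ge c\eta\log(1/\eta)$, and (8) gives $H(p)\le CI(p,W)$. By Lemma 1(2), $\kappa(W^{\otimes T})=O(1)$.

*Case (iii).* The two likeliest tokens each have probability at least $\eta/|\Sigma|$. Their output laws are distinct, so one of them is at total variation distance at least $c$ from the mixture. Pinsker's inequality gives $I(p,W)\ge c'\eta$. Since $\eta\log(1/(\eta T))\le1/T$, (8) yields

$$
H(p)\le C\log T\cdot I(p,W)+1/T.
$$

By Lemma 1(2), $\kappa(W^{\otimes T})=O(\log T)$. This order is attained when $S_{a'}\subseteq S_a$. A string of $a$'s with one $a'$ at a uniform position has entropy $\log T$ and information at most $\mathrm{KL}(W_{a'}\|W_a)<\infty$.

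For $\epsilon\ge1/T$ we have $\log(b/\epsilon)=O(\log T)$, so Result 1 completes both cases.

### E.2 Lower bounds

Result 3 covers case (i) and all bounded $T$. For large $T$ we construct hidden chains and apply Lemma 6.

*Case (iv).* A uniform element of $\{a,a'\}^T$ is independent of its outputs. It is therefore a $(1,T-1)$-hidden chain.

*Case (ii).* Choose $a\ne a'$ with $\beta=\sum_o\min\{W_a(o),W_{a'}(o)\}\in(0,1)$. Let $z_1$ be uniform on $\{a,a'\}^T$, and put $M=\lfloor\log T/(2\log(1/\beta))\rfloor$.

Given $M$ outputs, the best guess of a token succeeds with probability at most $1-\beta^M/2\le1-1/(2\sqrt T)$. Tokens are independent, and $M$ extra bits multiply the success probability by at most $2^M$. Recovery thus has probability at most $2^Me^{-\sqrt T/2}\le1/2$. This is a $(1,M)$-hidden chain with $M=\Theta(\log T)$.

*Case (iii).* Choose $a\ne a'$ with $S_{a'}\subseteq S_a$, and put

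$$
\chi=\sum_{o\in S_a}\frac{W_{a'}(o)^2}{W_a(o)}\in(1,\infty).
$$

Set

$$
g=\Big\lfloor\frac{\log T}2\Big\rfloor,\qquad J=\Big\lfloor\frac{\log T}8\Big\rfloor,\qquad M=\Big\lfloor\frac g{2\log\chi}\Big\rfloor.
$$

For $0\le j\le J$, let $w_j=4^j\lfloor T^{1/4}\rfloor$ and $q_j=gw_j$.

Encode $\theta\in\{0,1\}^{q_j}$ as a trace $e_j(\theta)$ in the following way. Read $\theta$ as $w_j$ numbers in $[2^g]$. For each number, write a segment of $2^g$ tokens with $a'$ at that position and $a$ elsewhere. Pad with $a$. This encoding is injective, and it fits because $w_j2^g\le T$.

*One link of the chain.* Fix $j\ge1$ and write $q=q_j$. Let $P_\theta$ be the law of $M$ outputs for $e_j(\theta)$, and let $R$ be the law of $M$ outputs for $a^T$. Exactly $Mw_j$ transmitted tokens differ between the two, so

$$
\sum_o\frac{P_\theta(o)^2}{R(o)}=\chi^{Mw_j}\le2^{q/2},
$$

where sums over $o$ run over the support of $R$.

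Let $\phi:\{0,1\}^q\to\{0,1\}^{q/4}$ be a uniformly random function, and define

$$
\Delta(t,o)=2^{-q}\sum_\theta\big(\mathbf 1[\phi(\theta)=t]-2^{-q/4}\big)P_\theta(o).
$$

The summands are independent and centered, so $\mathbb E_\phi\Delta(t,o)^2\le2^{-2q-q/4}\sum_\theta P_\theta(o)^2$. By Cauchy–Schwarz,

$$
\mathbb E_\phi\sum_{t,o}|\Delta(t,o)|\le\Big(2^{q/4}\sum_{t,o}\frac{\mathbb E_\phi\Delta(t,o)^2}{R(o)}\Big)^{1/2}\le\big(2^{q/4}\,2^{-q}\,2^{q/2}\big)^{1/2}=2^{-q/8}.
$$

We can therefore fix a function $\phi_j:\{0,1\}^{q_j}\to\{0,1\}^{q_{j-1}}$ with the following property. For uniform $\theta$ and $O\sim P_\theta$, the pair $(\phi_j(\theta),O)$ is within total variation $2^{-q_j/8}$ of a pair whose first entry is uniform and independent of the second.

*The whole chain.* Let $\theta_J$ be uniform, $\theta_{j-1}=\phi_j(\theta_j)$, and $z_j=e_j(\theta_j)$. Then $z_{j-1}$ is a function of $z_j$. Let $O_j$ denote the $M$ outputs for $z_j$.

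We claim that $(\theta_j,O_{j+1},\dots,O_J)$ is within total variation $\sum_{i>j}2^{-q_i/8}$ of a law in which $\theta_j$ is uniform and independent of the rest. This holds for $j=J$. For the downward step, apply the random map $\theta_j\mapsto(\phi_j(\theta_j),O_j)$ to both laws. This does not increase their distance, and the property of $\phi_j$ adds at most $2^{-q_j/8}$.

An estimator that recovers $z_1$ also recovers $\theta_0$. Trying every value of its $JM$ extra bits gives a list of $2^{JM}$ guesses computed from the outputs alone. By the claim at $j=0$, its success probability is at most

$$
2^{JM-q_0}+J\,2^{-q_0/8}.
$$

This is at most $1/2$ for large $T$, because $JM=O(\log^2T)$ and $q_0\ge\lfloor T^{1/4}\rfloor$. Also $J\le4^M$ for large $T$. We have a $(J,M)$-hidden chain with $J(M+1)=\Theta(\log^2T)$, and Lemma 6 completes the proof. ∎
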